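# The Computational Price of Learning Group-structured Individualized Treatment Rules with Many Treatments

Claude

*Autonomous unpublished manuscript*

## Abstract

When many treatments fall into a few latent groups, pooling them should reduce the number of patients needed to learn an Individualized Treatment Rule (ITR). A natural approach searches over partitions of the treatments and calls a classification solver for each. We determine how much of the saving any such search can deliver.

Consider a randomized trial with $n$ patients, bounded outcomes and $M$ equally likely treatments, to be split into $K$ groups of size at least $M/(2K)$. The learner reaches a class of at most $e^d$ group-based rules only through $Q$ calls to an exact convex optimization oracle. If $M\ge 8K\log(16K)$, $n\ge M\log M$ and $n^4\le Q\le e^{d/32}/32$, the minimax regret over all such classes is of order

$$\min\left\{1,\ \sqrt{\frac{Kd}{n}\left(1+\frac{M\log K}{\log Q}\right)}\right\}.$$

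In the worst case, polynomially many calls therefore save only a logarithmic factor over learning each treatment separately, although exhaustive search makes the sample size additive in $M$ and $d$. Assuming that learning parity with low noise is hard, a polynomial gap persists for an explicit class and all polynomial-time learners. In contrast, given an oracle for a loss on *pairs* of patients, $O(K^2/\varepsilon^2)$ calls and $O(K^2(M+d)/\varepsilon^2)$ patients suffice to treat a new patient with regret $\varepsilon$.

**Keywords:** Group structure, Individualized treatment rules, Minimax regret, Oracle complexity, Statistical-computational trade-off.

## 1. Introduction

An Individualized Treatment Rule (ITR) selects a treatment from a patient's covariates, with the aim of maximizing the expected outcome. Most estimation methods reduce this task to a standard learning problem. Indirect methods call a regression solver (Qian and Murphy, 2011). Direct methods call a weighted classification solver (Zhao et al., 2012; Athey and Wager, 2021). These reductions let the analyst use any class of rules for which a solver is available.

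With $M$ treatments and a class of complexity $d$, learning about each treatment separately costs on the order of $Md$ patients. Ma, Zeng and Liu (2023) proposed GRoup Outcome Weighted Learning (GROWL), which learns a partition into $K$ groups together with a rule for choosing among them. For fixed $K$, a union bound suggests that about $M+d$ patients should then suffice. Fusion penalties pursue the same saving in linear working models (Ma et al., 2022; Zhu et al., 2025). So do multi-task and federated learning with shared hypotheses (Crammer and Mansour, 2012; Ghosh et al., 2020).

The theory of GROWL concerns the exact optimum over all partitions. Its implementation is a genetic or greedy search, with one call to a convex solver for each partition visited. This leaves a basic question open. Can some feasible search, wrapped around a solver for *known* groups, deliver the saving when the groups are *unknown*?

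Existing results do not settle this question. Deng and Qiao (2024) showed that joint empirical risk minimization with shared hypotheses is NP-hard. That does not exclude a learner that predicts well without solving the joint problem. Kong et al. (2020) obtained efficient methods for mixtures of linear regressions, using the linear structure. Trade-offs between samples and computation are known for other problems (Decatur et al., 1999; Berthet and Rigollet, 2013). Lower bounds against optimization oracles are known in online learning (Hazan and Koren, 2016; Attias et al., 2026) and multicalibration (Okoroafor, 2026). We know of no earlier sharp trade-off for latent groups.

In this article, we show that the answer is negative in general, and we identify a change of solver that makes it positive. We work with bounded outcomes, finite classes, and known allocation probabilities that do not depend on covariates. There are three main contributions.

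1. We find the minimax regret with $Q$ solver calls, up to universal constants, under equal allocation and in the range stated in the abstract. In the worst case, $Q$ calls can pool only about $\log_KQ$ treatments. The lower bound allows adaptive calls, joint convex programs over many copies of the class, and unlimited computation between calls. It extends to unequal allocation when no treatment dominates.
2. We give an explicit class that is easy to learn with two known groups. Assuming that learning parity with low noise is hard, hiding the groups costs every polynomial-time learner a polynomial factor in sample size.
3. We show that a solver for losses on pairs of patients restores the additive sample size. The number of calls, made after seeing the new patient's covariates, does not depend on $M$ or $d$. No true group structure is needed.

Section 2 defines the problem and the algorithms. Section 3 states the results, and Section 4 discusses their scope. All proofs are in the appendix.

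## 2. Methodology

### 2.1 Framework of Group-structured ITRs

We observe i.i.d. triples $(X_i,A_i,R_i)$, $i\in[n]$, with covariates $X_i\in\mathcal X$, treatment $A_i\in[M]$ and outcome $R_i\in[-1,1]$. Treatment is randomized independently of the patient, with known probabilities $p_a>0$. Write $\mu(a|x)=\mathbb E[R\mid X=x,A=a]$ and $p(S)=\sum_{a\in S}p_a$.

Fix $K\ge2$. A partition $\delta:[M]\to[K]$ has groups $G_k^\delta=\delta^{-1}(k)$. It is *admissible* if $p(G_k^\delta)\ge1/(2K)$ for every $k$, and we assume that such a partition exists. Let $\mathcal D$ be a class of at most $e^d$ group-based rules $D:\mathcal X\to[K]$.

Following Ma et al. (2023), the pair $(\delta,D)$ selects group $D(x)$ and draws a treatment from it in proportion to $p$. Its value, and our benchmark, are

$$\mathcal V(\delta,D)=\mathbb E\left[\frac{R\,\mathbb I[\delta(A)=D(X)]}{p(G^\delta_{\delta(A)})}\right],\qquad \mathcal V^*=\max_{\delta\text{ admissible},\ D\in\mathcal D}\mathcal V(\delta,D).$$

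A problem is *homogeneous* if there are an admissible $\delta^*$ and a rule $D^*\in\mathcal D$ such that $\mu(a|x)$ depends on $a$ only through $\delta^*(a)$, and $D^*(x)$ is a best group for every $x$. In that case $\mathcal V^*$ is the best value of any ITR.

A *learner* receives the sample and the covariates $X_0$ of an independent new patient. It may randomize, and it recommends a treatment $\widehat A$. Its regret is

$$\mathrm{Reg}=\mathcal V^*-\mathbb E\,\mu(\widehat A|X_0)\le 2 .$$

This includes every method that first estimates an ITR and then applies it to $X_0$.

### 2.2 Learning Through a Solver

Identify a rule $D$ with the array $e_D(x,k)=\mathbb I[D(x)=k]$, and let $\mathrm{conv}(\mathcal D)$ be the convex hull of these arrays. The learner knows $K$, $d$ and $p$. It has access to $\mathcal D$ only through an oracle.

**Convex oracle.** The learner submits an integer $J\ge1$ and a real-valued convex function $\Phi(f_1,\dots,f_J)$ of the values of $J$ arrays at finitely many points. The oracle returns an exact minimizer over $\mathrm{conv}(\mathcal D)^J$, as explicit mixtures of rules. This counts as $J$ calls.

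A *$Q$-call learner* never makes more than $Q$ calls. It may choose them adaptively, evaluate the returned rules anywhere, and compute without limit. Its guarantee must hold however the oracle breaks ties.

**Remark 1.** *Minimizing over $\mathcal D$ any loss that is a sum over patients takes one call, since such a loss is linear in $e_D$. Our upper bounds use the convex oracle only in this way. The GROWL surrogate loss for a fixed partition is convex when the decision function is a linear image of $f\in\mathrm{conv}(\mathcal D)$. The model thus contains genetic search, greedy search and alternating minimization around that solver. Taking $J=M$, it also contains joint fits with convex fusion or nuclear-norm penalties on the fitted values.*

We compare this oracle with a second one.

**Pair oracle.** The learner submits finitely many points $x_j$ and real weights $W_{jj'}$. The oracle returns a maximizer over $\mathcal D$ of $\sum_{j,j'}W_{jj'}\mathbb I[D(x_j)=D(x_{j'})]$.

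This is weighted binary classification of whether two patients should receive the same group.

### 2.3 Learning by Auditing

Our main algorithm never estimates a partition. It maintains a guess $h$ of the mean outcome, and an *audit* finds a direction in which the data contradict that guess. This idea comes from multicalibration and omniprediction (Hébert-Johnson et al., 2018; Gopalan et al., 2023). The update is online gradient descent (Zinkevich, 2003).

Keep the first $n_1=\lceil n/2\rceil$ triples. Take the covariates of the remaining patients and insert $X_0$ at a uniformly random position. This gives a list $X'_1,\dots,X'_{n_2}$ with $n_2\ge n/2$. For functions of $(x,a)$, put

$$\widehat{\mathcal V}(g)=\frac1{n_1}\sum_{i\le n_1}R_i\,g(X_i,A_i),\qquad \langle h,g\rangle=\frac1{n_2}\sum_{j\le n_2}\sum_a p_a\,h(X'_j,a)\,g(X'_j,a),$$

and $\|g\|^2=\langle g,g\rangle$. Let $\Omega$ be the set of functions $0\le\omega\le2K$ with $\sum_ap_a\omega(x,a)=1$ for all $x$. Each $\omega\in\Omega$ describes the ITR that gives treatment $a$ with probability $p_a\omega(x,a)$.

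Given an audit class $\mathcal G$ and a number of rounds $T$, start from $h_1=0$. For $t=1,\dots,T$, set

$$g_t\in\arg\max_{g\in\mathcal G}\big\{\widehat{\mathcal V}(g)-\langle h_t,g\rangle\big\},\qquad \omega_t\in\arg\max_{\omega\in\Omega}\langle h_t,\omega\rangle,\qquad h_{t+1}=h_t+\frac{g_t-\omega_t}{2K\sqrt T}. \tag{1}$$

Treat $X_0$ according to $\bar\omega=T^{-1}\sum_t\omega_t$. Finding $\omega_t$ only requires sorting the values $h_t(X'_j,\cdot)$ for each $j$.

### 2.4 Implementation of the Audit

The first objective in (1) has the form $\sum_{j,a}z_{ja}\,g(x_j,a)$, where $x_j$ runs over all $n+1$ covariate vectors. Here $z_{ja}=R_j\mathbb I[A_j=a]/n_1$ for the first $n_1$ patients, and $z_{ja}=-p_ah_t(x_j,a)/n_2$ for the others.

**Block audit.** Split the treatments arbitrarily into $\lceil M/b\rceil$ blocks of size at most $b$, and let $B(a)$ be the block containing $a$. Take

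$$\mathcal G_b=\big\{2K\,\mathbb I[\tau(a)=D_{B(a)}(x)]\ :\ \tau:[M]\to\{0,1,\dots,K\},\ D_B\in\mathcal D\text{ for each block }B\big\}.$$

The objective separates over blocks. Once $\tau$ is fixed on a block $B$, it is linear in $e_{D_B}$. One audit therefore takes at most $\lceil M/b\rceil(K+1)^b$ calls to the convex oracle.

**Pair audit.** Let $w_a=p_a+\widehat p_a$, where $\widehat p_a$ is the frequency of treatment $a$ among the first $n_1$ patients. Take

$$\mathcal G_{\rm pair}=\Big\{c(a,D(x))\ :\ D\in\mathcal D,\ \sum_{a,k}w_a\,c(a,k)^2\le8K^2\Big\}.$$

Put $y_D(a,k)=\sum_jz_{ja}\mathbb I[D(x_j)=k]$ and $\|y\|_*^2=\sum_{a,k}y(a,k)^2/w_a$. For fixed $D$, the maximum over $c$ is $\sqrt8K\|y_D\|_*$, attained at $c\propto y_D/w$. Moreover,

$$\|y_D\|_*^2=\sum_{j,j'}\Big(\sum_a\frac{z_{ja}z_{j'a}}{w_a}\Big)\mathbb I[D(x_j)=D(x_{j'})].$$

One audit therefore takes one call to the pair oracle. The weights multiply the outcomes of patients who received the same treatment, as in the moment method of Kong et al. (2020).

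## 3. Theoretical Properties

Throughout, $c>0$ and the constants hidden in $\lesssim$ and $\asymp$ are universal.

### 3.1 Lower Bound

Let $\mathcal S_s$ be a set of $s$ treatments with the largest allocation probabilities, and let $P_s=p(\mathcal S_s)$.

**Theorem 2 (Lower bound).** *Let $Q\ge1$. Suppose that $\max_ap_a\le1/\{8K\log(16K)\}$ and $d\ge32\log(32\max\{Q,n,K\})$. Put $s=\min\{M,\lceil\log_K(32Q)\rceil\}$. For every $Q$-call learner there are a class of at most $e^d$ rules, a convex oracle for it, and a homogeneous problem on which*

$$\mathrm{Reg}\ \ge\ c\,\min\left\{1,\ \sqrt{\frac{Kd}{nP_s+s\log M}}\right\}.$$

*If also $\max_ap_a\le P_s/\{8K\log(16K)\}$, the problem can be chosen so that*

$$p(\mathcal S_s\cap G_k^{\delta^*})\ge P_s/(2K)\quad\text{for all }k. \tag{2}$$

Apart from the term $s\log M$, which accounts for random fluctuation in arm sizes, only the patients on the $s$ most common treatments count.

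The proof has three steps. First, we hide the best rule among exponentially many random decoys. A call can reveal it only if it lies in a halfspace that contains no decoy, and all such halfspaces are tiny. Second, given the data and the partition, the best rule has a product distribution. Its chance of lying in a given tiny halfspace is controlled by a single statistic that is additive over treatments. Third, the data alone say nothing about the partition. That statistic is large only if the query has, in effect, guessed the groups of more than $s$ treatments.

Noise is not the source of the difficulty. Take $K=2$, equal allocation and $M\log M\le n\le cMd/\log(2Q)$. The problem constructed in the proof then consists of $M$ noiseless classification tasks, each labeled by one common function or by its negation.

### 3.2 Minimax Regret

The upper bounds in Theorems 3 and 7 do not assume homogeneity.

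**Theorem 3 (Block audit).** *For every allocation $p$ and every $b\in[M]$, algorithm (1) with $\mathcal G_b$ and $T=n$ makes at most $n\lceil M/b\rceil(K+1)^b$ calls and satisfies*

$$\mathrm{Reg}\le24\sqrt{\frac{K\{M\log(K+1)+d\lceil M/b\rceil\}}{n}}.$$

When $d\ge\log K$, the choice $b=1$ audits each treatment separately and reaches regret $\varepsilon$ with $O(KMd/\varepsilon^2)$ patients. The choice $b=M$ is exhaustive search and needs $O(K(M\log K+d)/\varepsilon^2)$ patients. Our main theorem shows that the interpolation between them is optimal.

Let $\mathfrak R(Q)$ be the infimum over $Q$-call learners of the worst-case regret. The worst case is over covariate spaces, classes of at most $e^d$ rules, convex oracles and data distributions.

**Theorem 4 (Minimax regret with $Q$ calls).** *Suppose that $p_a=1/M$, $M\ge8K\log(16K)$, $n\ge M\log M$ and $n^4\le Q\le e^{d/32}/32$. Then*

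$$\mathfrak R(Q)\ \asymp\ \min\left\{1,\ \sqrt{\frac{Kd}{n}\left(1+\frac{M\log K}{\log Q}\right)}\right\}.$$

*The same order holds when the worst case is restricted to homogeneous problems.*

For example, let $K=2$ and $M=d$, and fix a small target regret. Exhaustive search needs $O(d)$ patients. A learner with polynomially many calls needs on the order of $d^2/\log d$.

Algorithm (1) calls the oracle after seeing $X_0$. For a somewhat larger budget, a simpler method attains the same rate with a rule fixed in advance. It uses exhaustive sampling in the spirit of Arora et al. (1999).

A *panel* consists of $K$ independent uniformly random $\ell$-subsets $S_1,\dots,S_K$ of $[M]$. Together with $D\in\mathcal D$, it defines the ITR that draws uniformly from $S_{D(x)}$. Draw $Q$ independent panels. For each, use one call to maximize the inverse probability weighted value on all $n$ patients. Return the ITR with the largest estimated value.

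**Proposition 5.** *If $p_a=1/M$ and $1\le\ell\le\lceil M/(4K)\rceil$, this method satisfies*

$$\mathrm{Reg}\le2\sqrt{\frac{M(d+\log Q)}{\ell n}}+2\exp\{-Q(4K)^{-K\ell}\}.$$

*Under the conditions of Theorem 4 and $Q\ge(4K)^{2K}$, a suitable $\ell$ attains the minimax order.*

In this range, no adaptive search improves on blind sampling of panels by more than a constant factor in the worst case.

Unequal allocation is usually regarded as an obstacle. For computation it can help.

**Corollary 6.** *Let $s\in[M]$. There is a learner with at most $n(K+1)^s$ calls such that, on every homogeneous problem satisfying (2),*

$$\mathrm{Reg}\le34\sqrt{\frac{K\{d+s\log(K+1)\}}{nP_s}}.$$

Under all the conditions of Theorem 2 and $nP_s\ge s\log M$, this matches the lower bound with a budget polynomial in $n$, $K$ and $Q$. Equal allocation minimizes $P_s$ for every $s$.

### 3.3 Learning from Pairs of Patients

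**Theorem 7 (Pair audit).** *For every allocation $p$ and every $T\ge1$, algorithm (1) with $\mathcal G_{\rm pair}$ makes $T$ calls to the pair oracle and satisfies*

$$\mathrm{Reg}\le28K\sqrt{\frac{M+d}{n}}+\frac{8K}{\sqrt T}.$$

The first term is within a factor $O(\sqrt K)$ of the bound for exhaustive search. No lower bound on the individual probabilities $p_a$ is needed.

To compare the two oracles, take $K=2$, $M=d$ and $n=\lceil d\log d\rceil$, with $d$ large. A small fixed regret is reached with a constant number of pair calls. By Theorem 2, it requires $\exp(cd/\log d)$ convex calls.

### 3.4 An Explicit Class

Theorem 2 hides the class behind an oracle. We now let the learner know the class and restrict only its running time.

In the *parity trial*, $K=2$, $p_a=1/M$, and $X$ is uniform on $\mathbb F_2^r$. Treatments in group 1 give $R=(-1)^{\theta\cdot X}$ for an unknown $\theta\in\mathbb F_2^r$. Treatments in group 2 give an independent fair sign. The class consists of the $2^r$ rules that select group 1 exactly when $\theta'\cdot x=0$, for some $\theta'$.

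For an admissible partition, $\mathcal V^*\ge1/2$. If the partition is known, Gaussian elimination recovers $\theta$ with high probability from $O(r)$ patients. If it is unknown, Theorem 3 with $b=M$ gives regret $O(\sqrt{(M+r)/n})$ in exponential time.

The problem $\mathrm{LPN}(r,\eta)$, learning parity with noise, concerns samples $(x,\theta\cdot x+e)$. Here $\theta$ is uniform, the $x$ are independent and uniform, and the $e$ are independent Bernoulli$(\eta)$. The *advantage* of a test is the difference between its acceptance probabilities on these samples and on uniformly random samples. For fixed $\gamma\in(0,1)$, the *low-noise LPN assumption* states that polynomial-size tests have advantage $r^{-\omega(1)}$ when $\eta=r^{-\gamma}$. The regime $\gamma=1/2$ underlies the cryptosystem of Alekhnovich (2003).

**Theorem 8 (Polynomial-time learners).**

*(I) Let $m\ge4n/M$ be an integer and let $\eta\le1/(4m)$. Suppose that a learner has expected outcome $v$ in the parity trial, averaged over uniform $\theta$ and $\delta$. Then there is a test for $\mathrm{LPN}(r,\eta)$ with $Mm$ samples and advantage at least $(v-Me^{-m/2})/(2M)$. It runs the learner once and otherwise takes polynomial time.*

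*(II) Suppose that the low-noise LPN assumption holds for $\gamma$. Let $r,M\to\infty$ with $M$ polynomially bounded in $r$ and $n\le Mr^\gamma/20$. Then every polynomial-time learner has worst-case regret at least $1/2-o(1)$ over parity trials with admissible partitions.*

With $M=r$, hiding the groups thus raises the sample size of efficient learning from $O(r)$ to at least order $r^{1+\gamma}$.

## 4. Discussion

Joint learning of a partition and a rule has an additive statistical cost. Theorem 4 shows that a general-purpose search around a convex solver cannot obtain this benefit with a feasible number of calls. A better guarantee must use something more. Two sufficient resources are heavily used treatments in every group (Corollary 6) and a solver for pairs of patients (Theorem 7).

The lower bounds concern worst-case classes. They do not say that GROWL fails with a particular kernel or on a particular data set. The pair oracle need not have an efficient implementation, and Theorem 8(II) rests on an unproved hardness assumption.

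Three questions remain open. The first is the optimal dependence on $K$ with pair calls. The second is whether the upper bounds extend to propensities that depend on covariates. The third is whether Theorem 7 holds, at the same sample size, for a rule computed before the new patient arrives.

## Appendix A. Useful Lemmas

Let $\mathbb U$ be the uniform distribution on $[K]^N$. A *halfspace* is a set $\{D\in[K]^N:\sum_xw(x,D(x))>t_0\}$, for a real array $w$ and a real number $t_0$.

**Lemma 9 (Small halfspaces).** *Let $\kappa\ge8(2+\log K)$, and let $H$ be a halfspace with $\mathbb U(H)\le e^{-2\kappa}$. There are vectors $\psi_x\in\mathbb R^K$, depending only on $H$ and $\kappa$, with $\sum_k\psi_x(k)=0$ and $\sum_{x,k}\psi_x(k)^2\le K\kappa$, such that every product distribution $\nu=\otimes_x\nu_x$ satisfies*

$$\nu(H)\le\exp\Big\{-\frac\kappa4+\sum_x\mathbb E_{\nu_x}\psi_x\Big\}.$$

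**Lemma 10 (Random partitions).** *For $a\in[M]$, let $\Psi_a\in\mathbb R^K$ have coordinate sum zero and $\|\Psi_a\|_2^2\le m_a\gamma_a^2$, where $m_a,\gamma_a\ge0$. Let $s\in[M]$ and $\bar m,\Gamma>0$. Suppose that $\sum_a\gamma_a^2\le\Gamma$ and that any $s$ of the $m_a$ sum to at most $\bar m$. If the $\delta(a)$ are independent and uniform on $[K]$, then*

$$\Pr\Big(\sum_a\Psi_a(\delta(a))>4\sqrt{\bar m\Gamma}\Big)\le K^{-s}\,\mathbb I[s<M].$$

For a pair $(\delta,D)$ attaining $\mathcal V^*$, let $\omega^*(x,a)=\mathbb I[\delta(a)=D(x)]/p(G^\delta_{\delta(a)})$. Then $\omega^*\in\Omega$.

**Lemma 11 (Auditing).** *Let $\mathcal G$ be an audit class, possibly depending on the first $n_1$ triples. Suppose that $\omega^*\in\mathrm{conv}(\mathcal G)$ and that $\|g\|\le3K$ on $\mathcal G$. For every $\lambda\in[0,1]$, algorithm (1) satisfies*

$$\mathrm{Reg}\le\lambda+\mathbb E\sup_{g\in\mathcal G}\big\{\widehat{\mathcal V}(g)-\langle\mu+\lambda,g\rangle\big\}+\frac{8K}{\sqrt T}.$$

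We also use the following consequence of $e^z\le1+z+z^2$ for $|z|\le1$:

$$|tY|\le1\quad\Longrightarrow\quad\mathbb E\,e^{t(Y-\mathbb EY)}\le e^{t^2\mathbb EY^2}. \tag{3}$$

## Appendix B. Proofs of Theorems

### Proof of Theorem 2

Put

$$N=16(n+1)^2,\qquad\kappa=\frac d4,\qquad\bar m=2(nP_s+s\log M),\qquad\varepsilon=\min\Big\{\frac K{K-1},\ \frac1{64}\sqrt{\frac{Kd}{\bar m}}\Big\}.$$

The hypotheses give $\kappa\ge8(2+\log K)$ and $M\ge32$.

*Step 1: a random problem.* Let $X$ be uniform on $[N]$. Draw a rule $D^*$ and $\lfloor e^d\rfloor-1$ decoys independently from $\mathbb U$. Together they form $\mathcal D$. Independently, draw $\delta^*$ uniformly from $[K]^M$. Let $R\in\{-1,1\}$ have mean

$$\mu(a|x)=\varepsilon\big(\mathbb I[D^*(x)=\delta^*(a)]-1/K\big).$$

Say that a run *succeeds* if $\delta^*(\widehat A)=D^*(X_0)$. When $\delta^*$ is admissible, the problem is homogeneous, and the regret is $\varepsilon$ times the probability of failure.

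By the multiplicative Chernoff bound, $\delta^*$ is inadmissible with probability at most $K\exp\{-1/(8K\max_ap_a)\}\le1/16$. Under the additional hypothesis, the same bound shows that (2) fails with probability at most $1/16$.

Let $\mathcal N$ be the event that every halfspace containing no decoy has $\mathbb U$-measure at most $e^{-d/2}$. We use the net theorem of Blumer et al. (1989). For a class of sets of VC dimension at most $V$, an i.i.d. sample of size at least

$$\max\Big\{\frac4\alpha\log_2\frac2\beta,\ \frac{8V}\alpha\log_2\frac{13}\alpha\Big\}$$

meets every member of measure greater than $\alpha$, with probability at least $1-\beta$.

Take $V=NK+1$, $\alpha=e^{-d/2}$ and $\beta=1/16$. The hypothesis on $d$ gives $8V\le e^{3d/32}$ and $\log_2(13/\alpha)\le e^{d/8}$. The required size is then at most $e^{23d/32}\le\lfloor e^d\rfloor-1$. Hence $\Pr(\mathcal N)\ge15/16$.

*Step 2: the oracle.* Fix a convex oracle for the decoys alone, say the one returning the optimal mixture weights of least Euclidean norm. The oracle for $\mathcal D$ returns the same answer whenever that answer is still optimal, and any optimal answer otherwise.

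Consider a query $\Phi$ with decoy answer $(f_1,\dots,f_J)$. By convex optimality, $\Phi$ has a subgradient $(-w_1,\dots,-w_J)$ at that point such that each $f_j$ maximizes $w_j\cdot f$ over the convex hull of the decoys. The halfspaces

$$H_j=\{D:\ w_j\cdot e_D>w_j\cdot f_j\},\qquad j\in[J],$$

contain no decoy. If $D^*$ lies in none of them, the same subgradient certifies optimality over $\mathrm{conv}(\mathcal D)^J$.

Let the *decoy run* be the run of the learner on the real data with the decoy oracle. It produces at most $Q$ halfspaces and a recommendation. These are functions of

$$\mathcal T=(\text{sample},\ X_0,\ \text{the learner's random seed},\ \text{decoys}).$$

By induction over queries, the real run equals the decoy run unless $D^*$ lies in one of these halfspaces.

*Step 3: the posterior.* Let $m_a$ be the number of patients on treatment $a$. Let $\mathcal E$ be the event that $X_0,\dots,X_n$ are distinct and that any $s$ of the $m_a$ sum to at most $\bar m$. A union bound and the binomial moment generating function give

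$$\Pr(\mathcal E^c)\le\frac{(n+1)^2}{2N}+M^s\exp\{(e-1)nP_s-\bar m\}\le\frac1{32}+M^{-s}\le\frac1{16}.$$

Condition on a value of $\mathcal T$ in $\mathcal E\cap\mathcal N$. The likelihood of $(\delta^*,D^*)$ is proportional to

$$\prod_{i=1}^n\Big\{1+\varepsilon R_i\big(\mathbb I[D^*(X_i)=\delta^*(A_i)]-1/K\big)\Big\}.$$

Since the $X_i$ are distinct, this averages to one over $D^*\sim\mathbb U$, for every $\delta^*$. So $\delta^*$ is still uniform. Given $\delta^*$, the rule $D^*$ has a product law $\nu$ with

$$\nu_{X_i}(k)=\frac1K\Big\{1+\varepsilon R_i\big(\mathbb I[k=\delta^*(A_i)]-1/K\big)\Big\},\qquad i\in[n],$$

and with uniform marginals elsewhere. In particular $D^*(X_0)$ is uniform and independent of $\delta^*$. The decoy run therefore succeeds with conditional probability exactly $1/K$.

*Step 4: one halfspace.* Let $H$ be a halfspace of the decoy run. On $\mathcal N$ we have $\mathbb U(H)\le e^{-2\kappa}$. Lemma 9 supplies vectors $\psi_x$ that do not depend on $\delta^*$. Put $\Psi_a=\sum_{i:A_i=a}R_i\psi_{X_i}$. Since each $\psi_x$ has coordinate sum zero,

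$$\nu(H)\le\exp\Big\{-\frac\kappa4+\frac\varepsilon K\sum_a\Psi_a(\delta^*(a))\Big\}.$$

By Cauchy–Schwarz, $\|\Psi_a\|_2^2\le m_a\gamma_a^2$ with $\gamma_a^2=\sum_{i:A_i=a}\|\psi_{X_i}\|_2^2$. Also $\sum_a\gamma_a^2\le K\kappa$. The choice of $\varepsilon$ ensures that

$$\frac\varepsilon K\cdot4\sqrt{\bar mK\kappa}\le\frac\kappa8 .$$

Lemma 10 now yields

$$\Pr(D^*\in H\mid\mathcal T)\le K^{-s}\mathbb I[s<M]+e^{-d/32}\le\frac1{16Q}.$$

*Step 5: conclusion.* A union bound over the halfspaces gives

$$\Pr(\mathcal N\text{ and the real run succeeds})\le\frac1K+\frac1{16}+\frac1{16}\le\frac58 .$$

Consider the event that $\mathcal N$ holds, $\delta^*$ is admissible, and (2) holds if it is required. This event depends only on the problem and has probability at least $13/16$. Hence some problem in it has success probability at most $10/13$. Its regret is at least $3\varepsilon/13$. ∎

### Proof of Theorem 3

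Members of $\mathcal G_b$ take values in $[0,2K]$, so their norms are at most $3K$. To see that $\omega^*\in\mathrm{conv}(\mathcal G_b)$, let $(\delta,D)$ be the pair defining $\omega^*$ and use $D$ in every block. Set $\tau(a)=\delta(a)$ with probability $1/\{2Kp(G^\delta_{\delta(a)})\}$, and $\tau(a)=0$ otherwise. The resulting random member of $\mathcal G_b$ has mean $\omega^*$.

Put $\Lambda=M\log(K+1)+d\lceil M/b\rceil\ge\log|\mathcal G_b|$ and $\lambda=8\sqrt{K\Lambda/n}$. We may assume $\lambda\le1$, since the claim is otherwise trivial.

For $g\in\mathcal G_b$, let $\bar g=\mathbb Eg(X,A)$ and

$$Y=R\,g(X,A),\qquad Y'=\sum_ap_a\{\mu(a|X)+\lambda\}g(X,a).$$

Both variables are bounded by $4K$ in absolute value and have second moment at most $8K\bar g$. Moreover $\mathbb EY'-\mathbb EY=\lambda\bar g$. Thus $\widehat{\mathcal V}(g)-\langle\mu+\lambda,g\rangle=Z_1(g)+Z_2(g)$, where

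$$Z_1(g)=\widehat{\mathcal V}(g)-\mathbb EY-\frac{\lambda\bar g}2,\qquad Z_2(g)=\mathbb EY'-\langle\mu+\lambda,g\rangle-\frac{\lambda\bar g}2 .$$

Take $t=\lambda/(16K)$. By (3), $\mathbb E\exp\{n_jtZ_j(g)\}\le1$ for $j=1,2$. Jensen's inequality then gives

$$\mathbb E\max_gZ_j(g)\le\frac\Lambda{n_jt}\le\frac{32K\Lambda}{n\lambda}=\frac\lambda2 .$$

By Lemma 11, $\mathrm{Reg}\le2\lambda+8K/\sqrt n$. This is at most $3\lambda$, because $K\le M\le\Lambda$. ∎

### Proof of Theorem 4

The hypotheses of Theorem 2 hold, since $Q\ge n\ge M>K$. Here $P_s=s/M$, so $nP_s+s\log M\le2ns/M$. Also $s\le\min\{M,3\log_KQ\}$. This gives the lower bound, on a homogeneous problem.

For the upper bound, apply Theorem 3 with

$$b=\min\Big\{M,\ \Big\lfloor\frac{\log Q}{2\log(K+1)}\Big\rfloor\Big\}\ge1 .$$

The number of calls is at most $nM\sqrt Q\le Q$. We have $\lceil M/b\rceil\lesssim1+M\log K/\log Q$. Since $\log Q\le d$, we also have $M\log(K+1)\lesssim dM\log K/\log Q$. Together with $\mathrm{Reg}\le2$, these bounds give the claim. ∎

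### Proof of Proposition 5

Condition on the panels, and put $L=M/\ell$ and $\Lambda=d+\log Q$. We may assume $L\Lambda\le n$, since the bound is otherwise trivial.

There are at most $e^\Lambda$ candidate ITRs. Each has the unbiased estimate $n^{-1}\sum_iY_i$, where $Y_i=LR_i\mathbb I[A_i\in S_{D(X_i)}]$, $|Y_i|\le L$ and $\mathbb EY_i^2\le L$. Apply (3) with $t=\sqrt{\Lambda/(nL)}$. The expected largest overestimate is at most $tL+\Lambda/(nt)=2\sqrt{L\Lambda/n}$. The expected value of the selected ITR is therefore within this amount of the best candidate's value.

Let $(\delta,D)$ attain $\mathcal V^*$. Call a panel *correct* if $S_k\subseteq G_k^\delta$ for all $k$. Since $|G_k^\delta|-\ell+1\ge M/(4K)$, a panel is correct with probability at least $(4K)^{-K\ell}$. Given that a correct panel exists, the first one consists of uniform subsets of the groups. Combined with $D$, it has expected value exactly $\mathcal V^*$. This proves the inequality.

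For the last claim, take $\ell=\min\{\lceil M/(4K)\rceil,\lfloor\log Q/(2K\log(4K))\rfloor\}$. Then $M/\ell\lesssim K(1+M\log K/\log Q)$ and $d+\log Q\le2d$. The exponential term is at most $2e^{-\sqrt Q}\lesssim n^{-1/2}$. ∎

### Proof of Corollary 6

Keep only the $n'\sim\mathrm{Bin}(n,P_s)$ patients whose treatments lie in $\mathcal S_s$. They form a trial with $s$ treatments and probabilities $p_a/P_s$. By (2), the restriction of $\delta^*$ is admissible for this trial. By homogeneity, its benchmark is still $\mathcal V^*$.

Apply Theorem 3 with $b=s$, and put $\Lambda=d+s\log(K+1)$. Given $n'$, the regret is at most $24\sqrt{2K\Lambda/(n'+1)}$. This holds trivially when $n'=0$. Conclude by Jensen's inequality and $\mathbb E(n'+1)^{-1}\le(nP_s)^{-1}$. ∎

### Proof of Theorem 7

Since $p_a\le w_a$, every $g\in\mathcal G_{\rm pair}$ has $\|g\|\le\sqrt8K\le3K$. Since $\sum_aw_a=2$, the array $c(a,k)=\mathbb I[\delta(a)=k]/p(G_k^\delta)$ is feasible for every admissible $\delta$. Hence $\omega^*\in\mathcal G_{\rm pair}$. Lemma 11 with $\lambda=0$ gives

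$$\mathrm{Reg}\le\sqrt8K\,\mathbb E\max_D\|y_D\|_*+8K/\sqrt T, \tag{4}$$

where $y_D$ is defined as in Section 2.4 with $h_t$ replaced by $\mu$.

Condition on $A_1,\dots,A_{n_1}$, which fixes the norm. The conditional mean $\bar y_D$ of $y_D$ has entries $(\widehat p_a-p_a)\mathbb E[\mu(a|X)\mathbb I[D(X)=k]]$. Hence

$$\max_D\|\bar y_D\|_*^2\le\sum_a(\widehat p_a-p_a)^2/p_a .$$

The right side has expectation at most $M/n_1\le2M/n$.

Write $y_D=\sum_jY_j(D)$, with one conditionally independent term for each patient. Let the $\xi_j$ be independent standard normal variables. Gaussian symmetrization gives

$$\mathbb E\max_D\|y_D-\bar y_D\|_*\le\sqrt{2\pi}\ \mathbb E\max_DF_D(\xi),\qquad F_D(\xi)=\Big\|\sum_j\xi_jY_j(D)\Big\|_* .$$

Now fix all the data. For each of the first $n_1$ patients, $Y_j(D)$ has at most one nonzero entry. That entry lies in row $A_j$ and has size at most $1/n_1$. The squared norms of these terms sum to at most $\sum_a\widehat p_a/(n_1w_a)\le M/n_1$. By Cauchy–Schwarz within each entry, the linear map $\xi\mapsto\sum_{j\le n_1}\xi_jY_j(D)$ has squared operator norm at most $\max_a\widehat p_a/(n_1w_a)\le1/n_1$.

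Each of the other $n_2$ terms has norm at most $1/n_2$. These terms add at most $1/n_2$ to both quantities. Consequently $\mathbb E_\xi F_D\le2\sqrt{M/n}$, and $F_D$ is $(2/\sqrt n)$-Lipschitz.

An $L$-Lipschitz function $F$ of a standard normal vector satisfies $\mathbb Ee^{t(F-\mathbb EF)}\le e^{t^2L^2/2}$ (Boucheron et al., 2013, Theorem 5.5). Therefore

$$\mathbb E\max_DF_D\le2\sqrt{M/n}+2\sqrt{2d/n}.$$

The first term in (4) is thus at most

$$\frac{\sqrt8K}{\sqrt n}\Big\{\sqrt{2M}+2\sqrt{2\pi}\big(\sqrt M+\sqrt{2d}\big)\Big\}\le28K\sqrt{\frac{M+d}n}.\qquad∎$$

### Proof of Theorem 8

The reduction turns rare independent errors into errors that affect whole treatments. Random linear recombination of parity samples is a standard device. See Golowich et al. (2024) for other reductions to parity problems with dependent noise.

(I) Give each treatment a batch $(Z,y)$ of $m$ samples, where $Z\in\mathbb F_2^{m\times r}$. Replace it by $(BZ,By)$, where $B$ is an independent uniformly random invertible $m\times m$ matrix.

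For LPN samples, $y=Z\theta+e$, so $By=(BZ)\theta+Be$. The matrix $BZ$ is uniform and independent of $(B,e,\theta)$. The vector $Be$ is zero with probability $q=(1-\eta)^m\ge3/4$, and is otherwise uniform among nonzero vectors. Its law is therefore a mixture of the point mass at zero and the uniform law on $\mathbb F_2^m$. The weight of the point mass is

$$\alpha=\frac{q-2^{-m}}{1-2^{-m}}\ge\frac12 .$$

With probability $1-1/(2\alpha)$, replace all labels of the batch by fresh fair bits. Then convert each label $b$ to the outcome $(-1)^b$. Each batch is now, independently, noiseless with probability $1/2$ and pure noise otherwise. This is exactly the law of $m$ patients per treatment in the parity trial with uniform $\delta$. For uniformly random input samples, all outcomes are independent fair signs.

Draw $A_1,\dots,A_n$ and $a_0$ independently and uniformly from $[M]$. If some treatment occurs at least $m$ times among the $A_i$, accept with probability $1/2$. This event has probability at most $M\exp\{(e-1)n/M-m\}\le Me^{-m/2}$.

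Otherwise, form the training sample from the initial rows of the batches, and let $(X_0,R_0)$ be the last row of batch $a_0$. Run the learner on the sample and $X_0$. Accept with probability $(1+R_0\mathbb I[\widehat A=a_0])/2$.

On uniformly random samples the acceptance probability is $1/2$. On LPN samples, $a_0$ is independent of $(\theta,\delta)$ and of the learner's input, and $R_0$ has conditional mean $\mu(a_0|X_0)$. The acceptance probability is then at least $1/2+(v-Me^{-m/2})/(2M)$.

(II) Take $m=\lfloor r^\gamma/4\rfloor$ and $\eta=r^{-\gamma}$. For large $r$, part (I) applies, and the assumption forces $v\le o(1)$. A uniform $\delta$ is admissible with probability $1-o(1)$, and then $\mathcal V^*\ge1/2$. The average regret over admissible partitions and $\theta$ is therefore at least $1/2-o(1)$. ∎

## Appendix C. Proofs of Lemmas

### Proof of Lemma 9

If $H$ is empty, take $\psi_x=0$. Otherwise write $H=\{S>t_0\}$ with $S(D)=\sum_xw(x,D(x))$.

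We use exponential tilting. For $t\ge0$, let $\mathbb U_t$ have density proportional to $e^{tS}$ with respect to $\mathbb U$. Its Kullback–Leibler divergence from $\mathbb U$ is continuous in $t$ and vanishes at $t=0$. As $t\to\infty$ it tends to $-\log\mathbb U(\arg\max S)\ge2\kappa$. Choose $t>0$ at which it equals $\kappa$.

The density factorizes as $L(D)=\prod_xL_x(D(x))$, with $0<L_x\le K$. Let $\mathsf E$ denote the uniform average over $[K]$. Then $\mathsf EL_x=1$, and the numbers $\kappa_x=\mathsf E[L_x\log L_x]$ sum to $\kappa$.

For every $z>0$,

$$z\log^2z\le\big(2+\max\{\log z,0\}\big)(z\log z-z+1). \tag{5}$$

To check this, put $z=e^y$. For $y\ge0$, the right side minus the left is $(y-2)e^y+y+2$. This vanishes at zero and has derivative $(y-1)e^y+1\ge0$. For $y\le0$, the difference is $2+e^y(2y-2-y^2)$. This vanishes at zero and has derivative $-y^2e^y\le0$.

Under $\mathbb U_t$, the variable $\log L$ has mean $\kappa$. By independence and (5), its variance is at most

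$$\sum_x\mathsf E[L_x\log^2L_x]\le(2+\log K)\kappa\le\kappa^2/8 .$$

Chebyshev's inequality gives $\mathbb U_t(\kappa/2\le\log L\le3\kappa/2)\ge1/2$. Therefore

$$\mathbb U(\log L\ge\kappa/2)\ge\tfrac12e^{-3\kappa/2}>e^{-2\kappa}\ge\mathbb U(H).$$

Both $H$ and $\{\log L\ge\kappa/2\}$ are upper level sets of $S$, so they are nested. It follows that $H\subseteq\{\log L\ge\kappa/2\}$.

Put $\psi_x=\sqrt{L_x}-\mathsf E\sqrt{L_x}$. By Jensen's inequality,

$$\mathsf E\psi_x^2=1-\big(\mathsf E\sqrt{L_x}\big)^2\le-2\log\mathsf E\sqrt{L_x}\le\kappa_x .$$

Hence $\sum_{x,k}\psi_x(k)^2\le K\kappa$. Finally, Markov's inequality and $\mathsf E\sqrt{L_x}\le1$ give

$$\nu(H)\le e^{-\kappa/4}\prod_x\mathbb E_{\nu_x}\sqrt{L_x}\le e^{-\kappa/4}\prod_x\big(1+\mathbb E_{\nu_x}\psi_x\big).$$

The claim follows from $1+z\le e^z$. ∎

### Proof of Lemma 10

We first prove a $K$-valued analogue, with a crude constant, of the inequality of Kearns and Saul (1998). If $u\in\mathbb R^K$ has coordinate sum zero, then

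$$\log\Big(\frac1K\sum_ke^{u(k)}\Big)\le\frac{2\|u\|_2^2}{\log K}. \tag{6}$$

If $\|u\|_2\ge\frac12\log K$, the left side is at most $\|u\|_2$, which suffices. Otherwise, use $e^z\le1+z+\frac12z^2e^{|z|}$. The left side is then at most $\|u\|_2^2/(2\sqrt K)$, which also suffices.

Let $I$ index the $s$ largest $m_a$. By Cauchy–Schwarz,

$$\sum_{a\in I}\Psi_a(\delta(a))\le\sum_{a\in I}\sqrt{m_a}\,\gamma_a\le\sqrt{\bar m\Gamma}.$$

This settles the case $s=M$. For $a\notin I$ we have $m_a\le\bar m/s$, so $\sum_{a\notin I}\|\Psi_a\|_2^2\le\sigma^2:=\bar m\Gamma/s$. By (6) and the Chernoff bound, for $z>0$,

$$\Pr\Big(\sum_{a\notin I}\Psi_a(\delta(a))>z\Big)\le\exp\Big(-\frac{z^2\log K}{8\sigma^2}\Big).$$

At $z=3\sqrt{\bar m\Gamma}$, the right side is $K^{-9s/8}\le K^{-s}$. ∎

### Proof of Lemma 11

The audit objective is linear in $g$, and $\omega^*\in\mathrm{conv}(\mathcal G)\cap\Omega$. Hence

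$$\widehat{\mathcal V}(g_t)-\langle h_t,g_t\rangle\ge\widehat{\mathcal V}(\omega^*)-\langle h_t,\omega^*\rangle\ge\widehat{\mathcal V}(\omega^*)-\langle h_t,\omega_t\rangle. \tag{7}$$

Put $h^*=\mu+\lambda$ and $\rho=1/(2K\sqrt T)$. Then $\|h^*\|\le2$. Since $\|\omega_t\|^2\le2K\le K^2$, we have $\|g_t-\omega_t\|\le4K$. The update gives

$$\|h_{t+1}-h^*\|^2\le\|h_t-h^*\|^2-2\rho\langle h^*-h_t,g_t-\omega_t\rangle+16\rho^2K^2 .$$

Summing over $t$,

$$\frac1T\sum_t\langle h^*-h_t,g_t-\omega_t\rangle\le\frac2{\rho T}+8\rho K^2=\frac{8K}{\sqrt T}. \tag{8}$$

Combine (7) and (8), and use $\langle1,\omega_t\rangle=1$. This gives

$$\widehat{\mathcal V}(\omega^*)-\langle\mu,\bar\omega\rangle\le\lambda+\frac1T\sum_t\big\{\widehat{\mathcal V}(g_t)-\langle\mu+\lambda,g_t\rangle\big\}+\frac{8K}{\sqrt T}.$$

We have $\mathbb E\widehat{\mathcal V}(\omega^*)=\mathcal V^*$. The list $(X'_j)$ is i.i.d. The position of $X_0$ in it is uniform and independent of the list and of the first $n_1$ triples. Since $\bar\omega$ is computed from those two alone, $\mathbb E\,\mu(\widehat A|X_0)=\mathbb E\langle\mu,\bar\omega\rangle$. Taking expectations completes the proof. ∎

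## References

M. Alekhnovich. More on average case vs approximation complexity. In *IEEE Symposium on Foundations of Computer Science*, 2003.

S. Arora, D. Karger, and M. Karpinski. Polynomial time approximation schemes for dense instances of NP-hard problems. *Journal of Computer and System Sciences*, 58(1):193–210, 1999.

S. Athey and S. Wager. Policy learning with observational data. *Econometrica*, 89(1):133–161, 2021.

I. Attias, S. Hanneke, and A. Ramaswami. Regret-oracle complexity tradeoffs in agnostic online learning. arXiv:2605.07155, 2026.

Q. Berthet and P. Rigollet. Complexity theoretic lower bounds for sparse principal component detection. In *Conference on Learning Theory*, 2013.

A. Blumer, A. Ehrenfeucht, D. Haussler, and M. K. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *Journal of the ACM*, 36(4):929–965, 1989.

S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

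K. Crammer and Y. Mansour. Learning multiple tasks using shared hypotheses. In *Advances in Neural Information Processing Systems*, 2012.

S. E. Decatur, O. Goldreich, and D. Ron. Computational sample complexity. *SIAM Journal on Computing*, 29(3):854–879, 1999.

Y. Deng and M. Qiao. Collaborative learning with different labeling functions. In *International Conference on Machine Learning*, 2024.

A. Ghosh, J. Chung, D. Yin, and K. Ramchandran. An efficient framework for clustered federated learning. In *Advances in Neural Information Processing Systems*, 2020.

N. Golowich, A. Moitra, and D. Rohatgi. On learning parities with dependent noise. arXiv preprint, 2024.

P. Gopalan, L. Hu, M. P. Kim, O. Reingold, and U. Wieder. Loss minimization through the lens of outcome indistinguishability. In *Innovations in Theoretical Computer Science*, 2023.

E. Hazan and T. Koren. The computational power of optimization in online learning. In *ACM Symposium on Theory of Computing*, 2016.

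Ú. Hébert-Johnson, M. P. Kim, O. Reingold, and G. N. Rothblum. Multicalibration: Calibration for the (computationally-identifiable) masses. In *International Conference on Machine Learning*, 2018.

M. Kearns and L. Saul. Large deviation methods for approximate probabilistic inference. In *Uncertainty in Artificial Intelligence*, 1998.

W. Kong, R. Somani, Z. Song, S. Kakade, and S. Oh. Meta-learning for mixed linear regression. In *International Conference on Machine Learning*, 2020.

H. Ma, D. Zeng, and Y. Liu. Learning individualized treatment rules with many treatments: A supervised clustering approach using adaptive fusion. In *Advances in Neural Information Processing Systems*, 2022.

H. Ma, D. Zeng, and Y. Liu. Learning optimal group-structured individualized treatment rules with many treatments. *Journal of Machine Learning Research*, 24, 2023.

P. Okoroafor. The sample complexity of multicalibration with an ERM oracle. arXiv:2610.14363, 2026.

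M. Qian and S. A. Murphy. Performance guarantees for individualized treatment rules. *Annals of Statistics*, 39(2):1180–1210, 2011.

Y. Zhao, D. Zeng, A. J. Rush, and M. R. Kosorok. Estimating individualized treatment rules using outcome weighted learning. *Journal of the American Statistical Association*, 107(499):1106–1118, 2012.

K. Zhu, J. Chu, I. Lipkovich, W. Ye, and S. Yang. Doubly robust fusion of many treatments for policy learning. In *International Conference on Machine Learning*, 2025.

M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. In *International Conference on Machine Learning*, 2003.
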